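# Beyond min-biaffine scalarization: fitting a separately concave function to finitely many scores is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariate stochastic benchmarking constraints compare random vectors through a scalarization function of a weight and an outcome. Noyan and Rudolf obtained finite formulations for min-biaffine scalarizations, and observed that these do not exhaust the separately concave functions. We study the gap between the two classes when the scalarization is known through finitely many exact scores. Whether a min-biaffine function fits the scores can be decided by linear programming. If the weight is scalar and takes at most three values, the same test decides whether a separately concave function fits them. We prove that with four values this question is undecidable, for a sufficiently large but fixed number of criteria, even if the function must be monotone and positively homogeneous in the outcome. Consequently, some finite data are fitted by a separately concave function but by no semialgebraic separately concave function. Benchmarking constraints imposed for all fitting functions are also undecidable. The construction further shows that, in a sufficiently large fixed dimension, membership in the biconvex, rank-one convex and quasiconvex hulls of a finite rational set is undecidable.

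**Keywords:** stochastic programming; multicriteria; scalarization; separate concavity; preference robust optimization; biconvex hull; undecidability

---

## 1. Introduction

A common way to compare two random performance vectors is to scalarize both and then apply a univariate preference relation, for every weight in a given set. This approach was developed for second-order stochastic dominance (SSD) by Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009). Noyan and Rudolf (2013) developed it for conditional value-at-risk (CVaR) and other coherent risk measures. All of these works use weighted sums.

Noyan and Rudolf (2016) looked for a class of scalarization functions $\varphi(c,x)$ that is broad enough for modeling but still has finite formulations. Their answer was the class of *min-biaffine* functions, the minima of finitely many functions that are affine in the weight $c$ and affine in the outcome $x$. Such functions are concave in each variable, and the theory uses both concavities. Concavity in $x$ makes the benchmarking constraints convex in the outcomes, while concavity in $c$ underlies the reduction to finitely many weights. In their Remark 3.2 the authors note that a separately concave function need not be an infimum of biaffine functions. This leaves open whether some richer family of building blocks could give finite descriptions for the whole separately concave class.

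A basic test for any such family is its behavior on finite data. Suppose that a decision maker has scored finitely many weight–outcome pairs. One would like to know whether some function in the class reproduces these scores, and what the scores imply about other outcomes. For concave utility functions such questions reduce to linear inequalities (Afriat, 1967), a fact on which preference robust optimization relies (Armbruster and Delage, 2015). They reduce to linear programs for min-biaffine functions as well.

Our main contribution is to show that for separately concave functions no algorithm answers these questions. For scalar weights we also locate the exact threshold of the fitting problem.

- If the data involve at most **three** weights, then a separately concave function fits them if and only if a min-biaffine function does. This can be tested in polynomial time for any number of criteria (Theorem 3.1).
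- If the data involve **four** weights, then the existence of a fitting separately concave function is undecidable, for a sufficiently large fixed number of criteria. Requiring monotonicity and positive homogeneity in the outcome does not help (Theorem 6.1).

It follows that the gap observed by Noyan and Rudolf cannot be closed exactly by any class of semialgebraic functions. This excludes every class defined by finite linear, conic or bounded mixed-integer programs (Corollary 6.2). These results concern functions specified through exact scores. They do not apply to a model with one explicitly given scalarization, and they do not rule out approximation under a known Lipschitz bound.

The construction also bears on the computation of generalized convex hulls. Biconvex hulls were introduced by Aumann and Hart (1986), and they serve as a model for the rank-one convex and quasiconvex hulls of the calculus of variations (Tartar, 1993; Kirchheim et al., 2003). Štrekelj (2026) discusses the failure of biaffine separation for biconvex sets. Matoušek and Plecháč (1998) gave an algorithm for the hull of a finite set when all variables are scalar. Finite descriptions are also known in $\mathbb R\times\mathbb R^2$ (Angulo and García-Gutiérrez, 2024) and for triangular $2\times2$ matrices (Meroni and Raiţă, 2025). We show that in a sufficiently large fixed dimension membership in each of these hulls is undecidable (Theorem 6.2). To our knowledge no such result was previously available.

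Basu et al. (2025) report that certain hulls of this type, arising in secure two-party computation, are semialgebraic. We have not been able to check the exact hypotheses of that result. It cannot hold for all finite subsets of $\mathbb R\times\mathbb R^6$, in view of Example 4.1, which can be verified by hand.

Our proof has two parts. First, scores at four weights can propagate acceptability along an arbitrary polyhedral relation. The mechanism is the four-point cycle of Aumann and Hart (1986) and Tartar (1993), with polytopes in place of points. Second, a single convex polyhedral relation can detect whether a program halts. Here we start from the simulation of machines by piecewise linear networks (Siegelmann and Sontag, 1995), and remove the nonconvexity by running a discounted linear program alongside its dual. Related ideas are the evaluation of convex networks by linear programming (Amos et al., 2017) and the difference-of-convex form of general networks (Zhang et al., 2018).

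Section 2 collects definitions, and Section 3 treats the cases that reduce to linear programming. Sections 4 and 5 contain the two parts of the construction. The undecidability results are derived in Section 6, and Section 7 concludes.

## 2. Preliminaries

Larger outcomes are preferred. We write $[m]=\{1,\dots,m\}$, and $[\cdot]_+$ denotes the componentwise positive part. The symbol $\|\cdot\|$ denotes the maximum norm, and $\operatorname{dist}$ the corresponding distance. Inputs to algorithms are rational.

**2.1 Scalarization-based preferences.** A function $\varphi:\mathbb R^k\times\mathbb R^d\to\mathbb R$ is *separately concave* if $\varphi(c,\cdot)$ and $\varphi(\cdot,x)$ are concave for all $c$ and $x$. We denote this class by $\Phi_{\rm SC}$, and its subclass of min-biaffine functions by $\Phi_{\rm MB}$. For $k=1$ we call $\varphi\in\Phi_{\rm SC}$ *regular* if $\varphi(c,\cdot)$ is nondecreasing and positively homogeneous for every $c\ge0$. The regular functions form the class $\Phi_{\rm reg}$.

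Let $X$ and $Y$ be finitely supported random vectors in $\mathbb R^d$, let $C\subset\mathbb R^k$, and let $\rho$ be a coherent acceptability functional. An example is $\mathrm{CVaR}_\alpha(V)=\max_\eta\{\eta-\alpha^{-1}\mathbb E[\eta-V]_+\}$. As in Noyan and Rudolf (2016), we write $X\succcurlyeq^{\varphi,C}Y$ if
$$\rho(\varphi(c,X))\ge\rho(\varphi(c,Y))\qquad\text{for all }c\in C.$$
The SSD version requires instead that $\varphi(c,X)$ dominate $\varphi(c,Y)$ in the second order. For constant vectors $X=x$ and $Y=y$, both versions reduce to $\varphi(c,x)\ge\varphi(c,y)$ for all $c\in C$.

**2.2 Score tables.**

DEFINITION 2.1 *A* score table *is a finite set $\mathcal T=\{(c_i,x_i,v_i):i\in[m]\}\subset\mathbb R^k\times\mathbb R^d\times\mathbb R$, and the pairs $(c_i,x_i)$ are its* points. *A function $\varphi$* fits *$\mathcal T$ if $\varphi(c_i,x_i)=v_i$ for all $i$. Given a class $\Phi$, the table is* $\Phi$-consistent *if some $\varphi\in\Phi$ fits it. The* guaranteed score *of a pair $(c,x)$ is*
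$$G_\Phi(c,x)=\inf\{\varphi(c,x):\varphi\in\Phi\text{ fits }\mathcal T\}.$$
*We say that $X$ is* $\Phi$-robustly preferable *to $Y$ on $C$ if $X\succcurlyeq^{\varphi,C}Y$ for every $\varphi\in\Phi$ that fits $\mathcal T$.*

**2.3 Hulls and semialgebraic sets.** A set $Z\subset\mathbb R^k\times\mathbb R^d$ is *biconvex* if all of its sections $Z_c=\{x:(c,x)\in Z\}$ and $\{c:(c,x)\in Z\}$ are convex. The *biconvex hull* $\operatorname{bco}(A)$ is the smallest biconvex set containing $A$. The *functional hull* $\operatorname{fco}(A)$ consists of the points at which every $\varphi\in\Phi_{\rm SC}$ that is nonnegative on $A$ is nonnegative. Superlevel sets of separately concave functions are biconvex, so $\operatorname{bco}(A)\subset\operatorname{fco}(A)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. By the theorem of Tarski (1951), first-order formulas over the ordered field of reals define semialgebraic sets, and the truth of first-order sentences with rational coefficients is decidable.

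## 3. Linear Programming Characterizations

Biaffine functions are exactly the linear functions of the lifted vector $\iota(c,x)=(1,c,x,cx^\top)$. The next result combines this lifting, familiar from polyconvexity (see Dacorogna, 2008), with Afriat's argument. For a score table $\mathcal T$, linear programming duality gives
$$
\begin{aligned}
E(c,x):={}&\inf\{A(c,x):A\text{ biaffine},\ A(c_j,x_j)\ge v_j\ \ \forall j\in[m]\}\\
={}&\max\Big\{\sum_j\pi_jv_j:\ \pi\ge0,\ \sum_j\pi_j\,\iota(c_j,x_j)=\iota(c,x)\Big\}.
\end{aligned}\tag{1}
$$
Here the maximum over the empty set is $-\infty$.

PROPOSITION 3.1 *Let $k$ and $d$ be arbitrary.*

*(i) A table is $\Phi_{\rm MB}$-consistent if and only if $E(c_i,x_i)\le v_i$ for all $i\in[m]$. In this case $G_{\Phi_{\rm MB}}=E$.*

*(ii) For SSD and for $\mathrm{CVaR}_\alpha$, it is decidable whether $X$ is $\Phi_{\rm MB}$-robustly preferable to $Y$ on a polytope $C$, when all data are rational.*

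PROOF. If $\varphi\in\Phi_{\rm MB}$ fits the table, then each of its pieces is feasible for the first problem in (1). Hence $\varphi\ge E$, and in particular $E(c_i,x_i)\le v_i$. Conversely, suppose that these inequalities hold, and choose an optimal $A_i$ in (1) at each point $(c_i,x_i)$. Then $\varphi_0=\min_iA_i$ fits the table. So does $\min(\varphi_0,A)$ for every feasible $A$, which proves (i).

For (ii), suppose that a fitting function violates the relation at some $c\in C$. Keep one active piece at each point of the table, and one at each pair $(c,x)$ where $x$ is a realization of $X$ or $Y$. The resulting function still fits the table and violates the relation. Its number of pieces is bounded in terms of the input, so the existence of a violation is a first-order sentence over the reals. □

THEOREM 3.1 *Let $k=1$, and suppose that the weights in a score table take at most three distinct values. Then the table is $\Phi_{\rm SC}$-consistent if and only if it is $\Phi_{\rm MB}$-consistent. In particular, consistency can be decided in polynomial time.*

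PROOF. Let $\varphi\in\Phi_{\rm SC}$ fit the table, and let $\pi$ be feasible in (1) at $(c_i,x_i)$. By Proposition 3.1 it suffices to show that $\sum_j\pi_jv_j\le v_i$. If $\pi$ is concentrated on points with weight $c_i$, this is Jensen's inequality for $\varphi(c_i,\cdot)$.

Otherwise the three weights are $c^-<c_i<c^+$, and $\pi$ gives them masses $p^->0$, $p^0\ge0$ and $p^+>0$. Let $x^-,x^0,x^+$ be the corresponding conditional mean outcomes, with $x^0$ arbitrary if $p^0=0$. The constraints in (1) imply
$$p^-(c^--c_i)+p^+(c^+-c_i)=0,\qquad p^-(c^--c_i)x^-+p^+(c^+-c_i)x^+=0.$$
Therefore $x^-=x^+=:\bar x$. Applying concavity in $x$, then in $c$, and then in $x$ again, we obtain
$$
\begin{aligned}
\sum_j\pi_jv_j&\le p^-\varphi(c^-,\bar x)+p^+\varphi(c^+,\bar x)+p^0\varphi(c_i,x^0)\\
&\le(p^-+p^+)\varphi(c_i,\bar x)+p^0\varphi(c_i,x^0)\le\varphi(c_i,x_i)=v_i.\qquad\square
\end{aligned}
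$$

## 4. Score Tables with Four Weights

From now on $k=1$. Let $Q=[-1,1]^n$. A *transition system* $(R,S,D,b)$ consists of a nonempty polytope $R\subset Q\times Q$, polytopes $S,D\subset Q$, and a linear function $b$ on $\mathbb R^n$. A set $J\subset Q$ is *invariant* if $q\in J$ and $(q,q')\in R$ imply $q'\in J$. We denote by $O$ the smallest invariant set containing $S$, and call its elements *reachable*.

**4.1 The table of a transition system.** For $q\in\mathbb R^n$ let $\hat q=(q,1)$. Outcomes will be vectors $x=(y,z,s)\in\mathbb R^{n+1}\times\mathbb R^{n+1}\times\mathbb R$. We set
$$x^+(q)=(\hat q,\hat q,0),\qquad x^-(q)=(-\hat q,-\hat q,2),\qquad x^*=(0,0,1),$$
so that
$$x^*=\tfrac12x^+(q)+\tfrac12x^-(q)\qquad\text{for every }q.\tag{2}$$
The table $\mathcal T(R,S,D,b)$ lists the vertices of the following polytopes, with the indicated weights and scores.

| Weight | Polytope of outcomes | Score |
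|---|---|---|
| $0$ | $P_0=\{(2\hat q',\tfrac12\hat q,0):(q,q')\in R\}$ | $0$ |
| $1$ | $P_1=\{(0,u,0):\lVert u\rVert\le5\}$ | $0$ |
| $2$ | $P_2=\{(u,0,0):\lVert u\rVert\le5\}$ | $0$ |
| $3$ | $P_3=\{(u,u,0):\lVert u\rVert\le5\}$ | $0$ |
| $2$ | $\{x^+(q):q\in S\}$ | $0$ |
| $2$ | $\{x^-(q):q\in D\}$ | $b(q)$ |
| $0,1,2,3$ | $\{0\}$ | $0$ |

For a rational transition system this table is rational and can be computed. We first show that it forces every reachable state to be acceptable.

LEMMA 4.1 *(i) A biconvex set $Z$ that contains the points of the table contains $(2,x^+(q))$ for all $q\in\operatorname{conv}O$.*

*(ii) Let $\varphi$ be separately concave on $[0,3]\times\mathbb R^{2n+3}$, and at least as large as the score at each point of the table. Then $\varphi(2,x^*)\ge b(q)/2$ for all $q\in D\cap\operatorname{cl}O$.*

PROOF. By convexity of the sections, $P_j\subset Z_j$ for $j=0,\dots,3$, and $x^+(q)\in Z_2$ for $q\in S$. Suppose that $x^+(q)\in Z_2$ and $(q,q')\in R$. The outcome
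$$x'=(2\hat q',\tfrac12\hat q,0)=\tfrac12x^+(q)+\tfrac12(4\hat q'-\hat q,\,0,\,0)$$
belongs to $Z_2$, because the last vector lies in $P_2$. It also belongs to $P_0\subset Z_0$, and hence to $Z_1$. Next,
$$x^+(q')=\tfrac12x'+\tfrac12(0,\,2\hat q'-\tfrac12\hat q,\,0)$$
belongs to $Z_1$, because the last vector lies in $P_1$. It also belongs to $P_3\subset Z_3$, and hence to $Z_2$. Thus the convex set $\{q\in Q:x^+(q)\in Z_2\}$ is invariant and contains $S$, which proves (i).

For (ii), apply (i) to $Z=\{\varphi\ge0\}$. The finite concave function $\varphi(2,\cdot)$ is continuous, so $\varphi(2,x^+(q))\ge0$ for $q\in\operatorname{cl}O$. Concavity also gives $\varphi(2,x^-(q))\ge b(q)$ for all $q\in D$. The claim now follows from (2). □

**4.2 Fitting functions.** The next two lemmas limit what the table can force.

LEMMA 4.2 *Suppose that a convex function $\psi:\mathbb R^n\to\mathbb R$, an affine function $\ell\le\psi$ and a number $\gamma$ satisfy*
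$$\psi=0\ \text{ on }S,\qquad \psi(q')\le\tfrac1{16}\psi(q)\ \text{ for }(q,q')\in R,\qquad \ell=b-\gamma\ \text{ on }D.\tag{3}$$
*Then $\mathcal T(R,S,D,b)$ is fitted by some $\varphi\in\Phi_{\rm SC}$ with*
$$\varphi(2,x^*)=\gamma/2,\qquad\varphi(2,x^+(q))=-\psi(q)\quad\text{for }q\in Q.$$
*Moreover, $\varphi$ is positively homogeneous in $x$, and for some constant $M$,*
$$|\varphi(c,x)-\varphi(c',x')|\le M(1+|c|)\,\|x-x'\|+M\|x'\|\,|c-c'|.\tag{4}$$

PROOF. For an affine function $\lambda$ on $\mathbb R^n$, let $\hat\lambda$ be the linear function on $\mathbb R^{n+1}$ with $\hat\lambda(\hat q)=\lambda(q)$. Let $f_0$ be the supremum of $\hat\lambda$ over all affine minorants $\lambda$ of $\psi$ that are tight at some point of $Q$. These minorants have bounded coefficients. Hence $f_0$ is finite and sublinear, and $f_0(\hat q)=\psi(q)$ on $Q$.

Define the sublinear function
$$f(w,s)=\max\{f_0(w)-M_0s,\ \hat\ell(w)-\gamma s/2\}.$$
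We choose $M_0$ so large that the second term attains the maximum at $(0,1)$ and at $(-\hat q,2)$ for all $q\in D$. Then
$$f(\hat q,0)=\psi(q)\ \ (q\in Q),\qquad f(-\hat q,2)=-b(q)\ \ (q\in D),\qquad f(0,1)=-\gamma/2.\tag{5}$$

Let $L$ be a Lipschitz constant of $f$, and let $K_0=\{tx:t\ge0,\ x\in P_0\}$. For $x=(y,z,s)$ we introduce four sublinear functions:
$$V_0(x)=5L\operatorname{dist}(x,K_0),\quad V_1(x)=2f(y,s),\quad V_2(x)=f(z,s),\quad V_3(x)=2L\|y-z\|.$$
We claim that
$$2V_1\le V_0+V_2,\qquad 2V_2\le V_1+V_3.\tag{6}$$
The second inequality is the Lipschitz property of $f$. For the first, note that $2V_1-V_2$ is positively homogeneous and $5L$-Lipschitz. At a point of $P_0$ its value is $8\psi(q')-\frac12\psi(q)$, which is nonpositive by (3). It is therefore nonpositive on $K_0$, and at most $V_0$ everywhere.

Let $F(j,x)=V_j(x)$ for $j=0,\dots,3$, and interpolate linearly in $c$ between consecutive integers. Choose $M_1$ such that $|V_1(x)-V_0(x)|$ and $|V_3(x)-V_2(x)|$ are at most $M_1\|x\|$, and set
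$$F(c,x)=V_0(x)-cM_1\|x\|\quad(c<0),\qquad F(c,x)=V_3(x)+(c-3)M_1\|x\|\quad(c>3).$$
Each $F(c,\cdot)$ is a nonnegative combination of sublinear functions. Each $F(\cdot,x)$ is piecewise linear with nondecreasing slopes, by (6) and the choice of $M_1$. Thus $\varphi=-F$ is separately concave and positively homogeneous in $x$. The bound (4) holds because the $V_j$ are Lipschitz and vanish at the origin.

Finally, $V_j$ vanishes on $P_j$ and at the origin. The remaining required values are given by (5). □

LEMMA 4.3 *Let $A$ be the set of points of the table, and assume that $S$ and $D$ are nonempty. If some convex invariant set $J\supset S$ is disjoint from $D$, then $(2,x^*)\notin\operatorname{bco}(A)$.*

PROOF. Consider the convex cone
$$K=\{t(\hat q,0)+t'(-\hat r,2):t,t'\ge0,\ q\in J,\ r\in D\}.$$
With $K_0$ as in the previous proof, define the convex sets
$$Z_0=K_0,\quad Z_1=\{x:(y,s)\in K\},\quad Z_2=\{x:(z,s)\in K\},\quad Z_3=\{x:y=z\}.$$
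Invariance of $J$ gives $Z_0\cap Z_2\subset Z_1$, and clearly $Z_1\cap Z_3\subset Z_2$. Comparing the last coordinates of $y$ and $z$ shows that $Z_0\cap Z_3=\{0\}$, and the origin lies in all four sets.

Thus, for every $x$, the indices $j$ with $x\in Z_j$ are consecutive. The set
$$\{(c,x):0\le c\le3,\ x\in Z_{\lfloor c\rfloor}\cap Z_{\lceil c\rceil}\}$$
is therefore biconvex, and it contains $A$. If it contained $(2,x^*)$, then $(0,1)$ would belong to $K$. This forces $t=t'=\frac12$ and $q=r\in J\cap D$, a contradiction. □

EXAMPLE 4.1 Let $n=2$, $R=\{(q,(q_1/16,q_2/256)):q\in Q\}$, $S=\{(1,1)\}$ and $D=\emptyset$. All points of the table have $s=0$, so they form a finite set $A\subset\mathbb R\times\mathbb R^6$. The reachable states $(16^{-t},256^{-t})$, $t=0,1,\dots$, lie on a parabola. Their closed convex hull $H$ is invariant, and (3) holds with $\psi=\operatorname{dist}(\cdot,H)$, $\ell=0$ and $\gamma=0$.

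By Lemmas 4.1 and 4.2, the set $\{q\in Q:(2,x^+(q))\in\operatorname{bco}(A)\}$ has closure $H$. The same is true with $\operatorname{fco}(A)$ in place of $\operatorname{bco}(A)$. The extreme points of $H$ form a countably infinite set, which cannot be semialgebraic. Hence neither hull of $A$ is semialgebraic.

## 5. Simulation by Linear Programming Duality

A convex relation cannot directly carry out a conditional jump, since it also allows every mixture of the two branches. We get around this by making the correct computation optimal for a discounted linear program. The optimal value depends on the entire computation, so we cannot write it into the input. Instead, we compare it with the value of a second program, in dual form, whose costs differ only in the halting state.

**5.1 A piecewise linear system.** A two-counter program consists of finitely many instructions. Each one either increments a counter, or tests a counter for zero and decrements it if it is positive, with a jump that depends on the test. We fix a program for which halting from given initial counter values is undecidable (Minsky, 1967). We let the halting instruction repeat forever without changing the counters. The following lemma is a variant of the simulation of Siegelmann and Sontag (1995).

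LEMMA 5.1 *There are an integer $p$ and a matrix $W\in\mathbb Q^{p\times p}$ such that the map $N(\xi)=[W\xi]_+$ has the following property. From the initial counter values one can compute a rational $\xi_0$ whose iterates $\xi_t=N^t(\xi_0)$, $t\ge0$, lie in $[0,1]^p$. The last coordinate of $\xi_t$ is positive for some $t\ge1$ if and only if the program halts.*

PROOF. Encode a configuration by the constant $1$, the indicators $\beta_j$ of the current instruction, and the numbers $r_i=2^{-n_i}$, where $n_1,n_2$ are the counters. The next configuration is computed in four layers.

1. Compute $\zeta_i=[2r_i-1]_+$, the indicator of $n_i=0$.
2. Compute an indicator $\eta$ for each branch of each instruction. For a test of counter $i$ these are $[\beta_j+\zeta_i-1]_+$ and $[\beta_j-\zeta_i]_+$. For any other instruction take $\eta=\beta_j$.
3. Compute the products $\eta r_i=[\eta+r_i-1]_+$.
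4. Obtain the new $\beta_j$ as sums of branch indicators. Obtain the new $r_i$ as sums of the products $\eta r_i$, with coefficients $\frac12$, $1$ or $2$.

Each layer also copies the constant $1$ and any values that are needed later. All computed values lie in $[0,1]$, so each layer has the form $\xi\mapsto[W_l\xi]_+$.

Arrange the four matrices in a block-cyclic matrix $W$. Place the initial configuration in the input block, with zeros elsewhere. Exactly one block is nonzero at each time, and four iterations perform one step of the program. Finally, order the coordinates so that the halting indicator of the input block comes last. □

**5.2 Primal and dual descriptions of the discounted cost.** Let $\omega\ge1$ be a rational upper bound on the absolute column sums of $W$, and let $\theta=1/(16p\omega)$. For a cost vector $a\in[1,2]^p$ define
$$U_a^t(\xi)=\sum_{j=1}^t\theta^j\,a^\top N^j(\xi),\qquad U_a=\lim_{t\to\infty}U_a^t.$$
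The limit exists because $\|N(\xi)\|_1\le\omega\|\xi\|_1$. For $\mu\in[-1,1]^p$ we have $a+\mu\ge0$, and we set
$$\Gamma_a(\mu)=\{\theta W^\top\lambda:0\le\lambda\le a+\mu\}.$$
Every element of this set has norm at most $3\theta\omega=3/(16p)$.

Let $\Lambda_a^0=\{0\}$ and $\Lambda_a^{t+1}=\Gamma_a(\Lambda_a^t)$. These sets are polytopes, because the graph of $\Gamma_a$ is a polytope. They increase with $t$, because $0\in\Gamma_a(0)$. The closure $\Lambda_a$ of their union is compact and convex.

LEMMA 5.2 *The following statements hold for every $a\in[1,2]^p$.*

*(i) $U_a^t(\xi)=\max_{\mu\in\Lambda_a^t}\mu^\top\xi$ and $U_a(\xi)=\max_{\mu\in\Lambda_a}\mu^\top\xi$. In particular, $U_a$ is convex, and $U_a\le3/16$ on $[0,1]^p$.*

*(ii) If $\xi\ge0$ and $\xi\ge W\xi'$, then $U_a(\xi')\le\theta\,(a^\top\xi+U_a(\xi))$.*

*(iii) If $\mu\in[-1,1]^p$ and $\mu'\in\Gamma_a(\mu)$, then $\operatorname{dist}(\mu',\Lambda_a)\le\frac1{16}\operatorname{dist}(\mu,\Lambda_a)$.*

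PROOF. The first formula in (i) is trivial for $t=0$. If it holds for $t$, then
$$
U_a^{t+1}(\xi)=\theta\max_{\mu\in\Lambda_a^t}(a+\mu)^\top[W\xi]_+
=\max_{\mu\in\Lambda_a^t}\ \max_{0\le\lambda\le a+\mu}\theta\lambda^\top W\xi
=\max_{\mu'\in\Lambda_a^{t+1}}\mu'^\top\xi .
$$
Letting $t\to\infty$ gives the rest of (i).

By (i), the function $a^\top\xi+U_a(\xi)=\max_{\mu\in\Lambda_a}(a+\mu)^\top\xi$ is nondecreasing in $\xi$. The inequality in (ii) holds with equality for $\xi=N(\xi')$. It therefore holds for all $\xi\ge N(\xi')$.

For (iii), write $\mu'=\theta W^\top\lambda$ with $0\le\lambda\le a+\mu$, and take any $\nu\in\Lambda_a^t$. The componentwise minimum $\tilde\lambda=\min(\lambda,a+\nu)$ satisfies $\theta W^\top\tilde\lambda\in\Lambda_a^{t+1}$ and $\|\lambda-\tilde\lambda\|\le\|\mu-\nu\|$. Hence $\operatorname{dist}(\mu',\Lambda_a)\le\theta\omega\|\mu-\nu\|$. It remains to take the infimum over $t$ and $\nu$. □

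**5.3 The transition system.**

PROPOSITION 5.1 *Let $n=2p+1$. From the initial counter values and a sign $\sigma\in\{+1,-1\}$ one can compute a rational transition system $(R,S,D,b)$ for which some real number $\gamma$ has the following properties.*

*(a) If the program does not halt, then $\gamma=0$. If it halts, then $\sigma\gamma>0$.*

*(b) There are points $q_t\in O\cap D$ with $b(q_t)\to\gamma$. In addition, $b$ is negative at some point of $O\cap D$ and zero at some point of $D$.*

*(c) There are a convex $\psi$ and an affine $\ell\le\psi$ that satisfy (3).*

*(d) There is a convex invariant set $J\supset S$ such that $b<\gamma$ on $J\cap D$.*

PROOF. Let $\mathbf 1$ be the all-ones vector and $e_p$ the last unit vector. Set $(a,a')=(\mathbf 1,\mathbf 1+e_p)$ if $\sigma=+1$, and interchange the two vectors if $\sigma=-1$. By Lemma 5.1, property (a) holds for
$$\gamma=U_{a'}(\xi_0)-U_a(\xi_0)=\sigma\sum_{t\ge1}\theta^t\,e_p^\top\xi_t.$$

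States are triples $q=(\xi,g,\mu)\in\mathbb R^p\times\mathbb R\times\mathbb R^p$. Let $R$ consist of the pairs $(q,q')$ with
$$
\begin{gathered}
\xi,\xi'\in[0,1]^p,\qquad g\in[0,1],\qquad\mu\in[-1,1]^p,\\
\xi\ge W\xi',\qquad g'=\theta(a^\top\xi+g),\qquad\mu'\in\Gamma_{a'}(\mu).
\end{gathered}
$$
These conditions imply $0\le g'\le3/16$ and $\|\mu'\|\le3/16$, so $R$ is a rational polytope in $Q\times Q$. The pair $(\xi,g)$ runs the primal program backward in time, while $\mu$ runs the dual program. We set
$$S=[0,1]^p\times\{1\}\times\{0\},\qquad D=\{q\in Q:\xi=\xi_0\},\qquad b(q)=\mu^\top\xi_0-g.$$

To prove (b), start at $(\xi_t,1,0)\in S$ and let the first component pass through $\xi_{t-1},\dots,\xi_0$. In these $t$ steps the third component can reach any point of $\Lambda_{a'}^t$. We choose a point $\mu_t$ of this set that maximizes $\mu^\top\xi_0$. The final state is
$$q_t=(\xi_0,\ U_a^t(\xi_0)+\theta^t,\ \mu_t)\in O\cap D.$$
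Lemma 5.2(i) gives $b(q_t)=U_{a'}^t(\xi_0)-U_a^t(\xi_0)-\theta^t\to\gamma$. Also, $b=-1$ at $(\xi_0,1,0)\in S\cap D$, and $b=0$ at $(\xi_0,0,0)\in D$.

For $(q,q')\in R$, parts (ii) and (iii) of Lemma 5.2 give
$$U_a(\xi')-g'\le\theta\,(U_a(\xi)-g),\qquad\operatorname{dist}(\mu',\Lambda_{a'})\le\tfrac1{16}\operatorname{dist}(\mu,\Lambda_{a'}).\tag{7}$$
Choose $\nu\in\Lambda_a$ with $\nu^\top\xi_0=U_a(\xi_0)$, and define
$$
\begin{aligned}
\psi(q)&=[U_a(\xi)-g]_++p\operatorname{dist}(\mu,\Lambda_{a'}),\\
\ell(q)&=(\nu^\top\xi-g)+(\mu^\top\xi_0-U_{a'}(\xi_0)).
\end{aligned}
$$
The function $\psi$ is convex and vanishes on $S$, and (7) gives the contraction property in (3). By Lemma 5.2(i) and $\|\xi_0\|_1\le p$, each term of $\ell$ is at most the corresponding term of $\psi$. On $D$ we have $\ell=b-\gamma$. This proves (c).

Finally, let $J=\{q\in Q:g>U_a(\xi),\ \mu\in\Lambda_{a'}\}$. This set is convex and contains $S$, and it is invariant by (7). On $J\cap D$ we have $b<U_{a'}(\xi_0)-U_a(\xi_0)=\gamma$, which proves (d). □

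REMARK 5.1 For $\sigma=+1$ the polytope $\{q\in D:b(q)\ge0\}$ contains a reachable state if and only if the program halts. Reachability under a single convex polyhedral relation is therefore undecidable in fixed dimension. The closest result known to us is due to Fijalkow et al. (2019), who study linear systems whose control set does not depend on the state. They prove undecidability for certain nonconvex control sets. For convex polytopes they show that reachability is at least as hard as the Positivity Problem for linear recurrences.

## 6. Undecidability Results

**6.1 Consistency and guaranteed scores.** We can now prove the main theorem.

THEOREM 6.1 *There is an integer $d_0$ such that the following statements hold for $k=1$, $d=d_0$, and every class $\Phi$ with $\Phi_{\rm reg}\subset\Phi\subset\Phi_{\rm SC}$.*

*(i) No algorithm decides whether a rational score table with weights in $\{0,1,2,3\}$ is $\Phi$-consistent.*

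*(ii) No algorithm, given such a table with all scores equal to zero and a rational outcome $x$, distinguishes the case $G_\Phi(2,x)=0$ from the case $G_\Phi(2,x)=-\infty$.*

PROOF. We first work with $\Phi_{\rm SC}$ in dimension $2n+3$, where $n$ is as in Proposition 5.1. By property (b) and compactness, there is a point $\bar q\in D\cap\operatorname{cl}O$ with $b(\bar q)=\gamma$.

For (i), take $\sigma=+1$ and add the entry $(2,x^*,0)$ to $\mathcal T(R,S,D,b)$.

- If the program does not halt, then $\gamma=0$, and the function from Lemma 4.2 fits the enlarged table.
- If the program halts, then by Lemma 4.1(ii) every separately concave function fitting $\mathcal T(R,S,D,b)$ has $\varphi(2,x^*)\ge\gamma/2>0$. The enlarged table is inconsistent.

For (ii), take $\sigma=-1$ and $D_0=\{q\in D:b(q)=0\}$. All scores in $\mathcal T(R,S,D_0,b)$ are zero, so $\varphi\equiv0$ fits this table. Condition (3) remains valid with $D_0$ in place of $D$.

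- If the program does not halt, then $\bar q\in D_0$. By Lemma 4.1(ii), the guaranteed score of $(2,x^*)$ is $0$.
- If the program halts, then Lemma 4.2 gives a fitting function with $\varphi(2,x^*)=\gamma/2<0$. Its positive multiples also fit the table, so the guaranteed score is $-\infty$.

To pass to the class $\Phi$, let $d_0=2n+4$ and replace each outcome $x$, including $x^*$, by $(x,-\mathbf 1^\top x)$. A separately concave function that fits the new table restricts to one that fits the old table. Hence the conclusions drawn from Lemma 4.1 persist. Conversely, if $\varphi$ and $M$ come from Lemma 4.2, then
$$\tilde\varphi(c,(x,t))=\varphi(c,x)+M(1+c)(\mathbf 1^\top x+t)$$
takes the same values at the corresponding points. The added term is biaffine, and it is linear in $(x,t)$. By (4), it makes $\tilde\varphi(c,\cdot)$ nondecreasing for every $c\ge0$. Thus all fitting functions exhibited above can be taken in $\Phi_{\rm reg}\subset\Phi$. □

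REMARK 6.1 Adding a function of $c$ to $\varphi$ does not change the relation $\succcurlyeq^{\varphi,C}$, so scores at different weights are linked only through a normalization. Our tables use the usual one, namely $\varphi(c,0)=0$ at the reference outcome $0$. Under this normalization the data in part (ii) are purely ordinal. Each entry says that, at a given weight, some outcome is indifferent to the reference.

**6.2 Consequences for benchmarking models.** The first corollary should be compared with Proposition 3.1(ii).

COROLLARY 6.1 *Let $d_0$ and $\Phi$ be as in Theorem 6.1. For SSD and for every coherent acceptability functional, it is undecidable whether $X$ is $\Phi$-robustly preferable to $Y$ on $C$. This holds even if the table is known to be consistent, $X$ and $Y$ are deterministic, and $C$ is a single point.*

PROOF. Use the tables from Theorem 6.1(ii), with $C=\{2\}$, $Y=0$, and $X$ equal to the queried outcome $x$. These tables prescribe $\varphi(2,0)=0$. Robust preferability is therefore equivalent to $G_\Phi(2,x)\ge0$. □

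Noyan and Rudolf (2016, Remark 3.2) point to the failure of tight biaffine majorants. The next result shows that the same failure occurs for every semialgebraic family of separately concave building blocks.

COROLLARY 6.2 *For $k=1$ and $d=d_0$ there is a rational score table with four weights that is fitted by a regular function $\varphi$, but by no semialgebraic separately concave function. At some point of this table, no semialgebraic separately concave majorant of $\varphi$ is tight.*

PROOF. Consider the tables from Theorem 6.1(i). Fix a format for a semialgebraic description, that is, a Boolean formula and a degree bound. The statement that some real coefficients in this format define the graph of a separately concave function fitting a given table is a first-order sentence. It is therefore decidable. Enumerating all formats gives a procedure that terminates exactly when such a function exists.

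Suppose that one existed for every input on which the program does not halt. Running this procedure in parallel with the program would then decide halting. Hence some non-halting input gives a table with the first property.

If $\varphi$ had a tight semialgebraic separately concave majorant at each point of this table, then the minimum of these finitely many majorants would fit the table. This minimum would be semialgebraic and separately concave, a contradiction. □

**6.3 Hulls of finite sets.** A real function on a space of matrices is *rank-one convex* if it is convex along every line whose direction has rank one. A continuous function $f$ is *quasiconvex* if $f(P)\le\int_\Omega f(P+\nabla u)$ for all matrices $P$ and all Lipschitz maps $u$ that vanish on the boundary of the unit cube $\Omega$.

For a finite set $B$ of matrices, the rank-one convex hull $B^{rc}$ consists of the $P$ such that $f(P)\le\max_Bf$ for all rank-one convex $f$. The quasiconvex hull $B^{qc}$ is defined in the same way with quasiconvex functions. Since quasiconvex functions are rank-one convex, $B^{rc}\subset B^{qc}$ (see Dacorogna, 2008).

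THEOREM 6.2 *There is an integer $d$ for which each of the following problems is undecidable.*

*(i) Membership of a rational point in $\operatorname{bco}(A)$, for a finite rational set $A\subset\{0,1,2,3\}\times\mathbb R^d$.*

*(ii) The same problem for $\operatorname{fco}(A)$.*

*(iii) Membership of a rational matrix in $B^{rc}$, and likewise in $B^{qc}$, for a finite rational set $B\subset\mathbb R^{(d+1)\times2}$.*

PROOF. Let $d=2n+3$, and let $A$ be the set of points of $\mathcal T(R,S,D_0,b)$, where again $D_0=\{q\in D:b(q)=0\}$.

For (i), take $\sigma=+1$. If the program halts, then by Proposition 5.1(b) the function $b$ takes both signs on $O\cap D$. Hence $\operatorname{conv}O$ meets $D_0$, and $(2,x^*)\in\operatorname{bco}(A)$ by Lemma 4.1(i) and (2). If the program does not halt, then the set $J$ from Proposition 5.1(d) is disjoint from $D_0$. Lemma 4.3 then gives $(2,x^*)\notin\operatorname{bco}(A)$.

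For (ii), take $\sigma=-1$. As in the proof of Theorem 6.1(ii), Lemmas 4.1(ii) and 4.2 show that $(2,x^*)\in\operatorname{fco}(A)$ if and only if the program does not halt.

For (iii), keep $\sigma=-1$ and let $B=\Delta(A)$, where
$$\Delta(c,x)=\begin{pmatrix}c&0\\0&x\end{pmatrix}\in\mathbb R^{(d+1)\times2}.$$
If $f$ is rank-one convex, then $\max_Bf-f\circ\Delta$ is separately concave and nonnegative on $A$. Thus $\Delta(2,x^*)\in B^{rc}\subset B^{qc}$ when the program does not halt. In Appendix A we show that $\Delta(2,x^*)\notin B^{qc}$ when it halts. □

## 7. Conclusions

We compared min-biaffine and separately concave scalarization functions through the finite data that they can fit. For scalar weights the two classes fit the same tables when at most three weights occur. With four weights and sufficiently many criteria, the fitting problem remains a linear program for the first class and becomes undecidable for the second. An exact and algorithmic treatment of incompletely specified scalarizations therefore needs an assumption beyond separate concavity, monotonicity and homogeneity. Min-biaffinity is one such assumption.

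The dimension $d_0$ depends on the size of a universal counter program, and we made no attempt to minimize it. The smallest number of criteria for which consistency is undecidable remains unknown. Example 4.1 shows that semialgebraic descriptions of the hulls already fail with six criteria.

## Appendix A. Completion of the Proof of Theorem 6.2

We follow the argument of Müller (1999) for diagonal matrices, applying it to each component of $x$. Let $\Omega=(0,1)^2$. Two published results are needed.

The first is the relaxation formula (Dacorogna, 2008). For a continuous function $f\ge0$ on matrices, the function
$$P\mapsto\inf_u\int_\Omega f(P+\nabla u)$$
is a quasiconvex minorant of $f$. The infimum is over Lipschitz maps $u$ that vanish on $\partial\Omega$.

The second concerns the Haar basis of $L^2(\mathbb R^2)$. Each dyadic square carries three basis functions, indexed by $\varepsilon\in\{(1,0),(0,1),(1,1)\}$. Here $\varepsilon_i=1$ means that the function changes sign in the $i$th variable. Let $\Pi^\varepsilon$ be the orthogonal projection onto the closed span of the functions of type $\varepsilon$, and let $\mathcal R_1,\mathcal R_2$ be the Riesz transforms. Müller (1999), see also Lee et al. (2011), proved that for an absolute constant $\kappa$,
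$$\|\Pi^\varepsilon w\|_{L^2}\le\kappa\,\|w\|_{L^2}^{1/2}\,\|\mathcal R_iw\|_{L^2}^{1/2}\qquad\text{whenever }\varepsilon_i=1.\tag{8}$$

Suppose that the program halts. Lemma 4.2 provides a separately concave $\varphi$ that satisfies (4), vanishes on $A$, and has $\varphi(2,x^*)<0$. Assume for a contradiction that $P=\Delta(2,x^*)\in B^{qc}$.

Applying the relaxation formula to $\operatorname{dist}^2(\cdot,B)$, we obtain Lipschitz maps $u_j=(u_j',u_j''):\Omega\to\mathbb R\times\mathbb R^d$ that vanish on $\partial\Omega$ and satisfy
$$\int_\Omega\operatorname{dist}^2(P+\nabla u_j,B)\to0.\tag{9}$$
Extend these maps by zero, and set $\alpha_j=\partial_1u_j'$ and $\beta_j=\partial_2u_j''$. By (9), both sequences are bounded in $L^2$, while $\partial_2u_j'\to0$ and $\partial_1u_j''\to0$ in $L^2$. Consequently
$$\mathcal R_2\alpha_j=\mathcal R_1\partial_2u_j'\to0,\qquad\mathcal R_1\beta_j=\mathcal R_2\partial_1u_j''\to0.$$

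Let $\tilde\alpha_j=\Pi^{(1,0)}\alpha_j$ and $\tilde\beta_j=\Pi^{(0,1)}\beta_j$. By (8), both $\alpha_j-\tilde\alpha_j$ and $\beta_j-\tilde\beta_j$ tend to zero in $L^2$. Together with (9), this shows that the distance from $(2+\tilde\alpha_j,x^*+\tilde\beta_j)$ to $A$ tends to zero in $L^2(\Omega)$. Since $\varphi$ vanishes on $A$ and satisfies (4), we conclude that
$$\int_\Omega\varphi(2+\tilde\alpha_j,\ x^*+\tilde\beta_j)\to0.\tag{10}$$

The functions $\alpha_j$ and $\beta_j$ have mean zero and are supported in $\operatorname{cl}\Omega$. Their Haar expansions therefore involve only dyadic subsquares of $\Omega$. Starting from the constant $(2,x^*)$, add the terms of $\tilde\alpha_j$ and $\tilde\beta_j$ one generation of squares at a time.

On each square, a constant value $(c,x)$ is replaced on the four quarters by the four values $(c\pm c',x\pm x')$, for some $c'$ and $x'$. By separate concavity, this does not increase the integral of $\varphi$. The partial sums converge in $L^2$, and (4) allows us to pass to the limit. Hence every integral in (10) is at most $\varphi(2,x^*)<0$, which is a contradiction. □
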